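\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}

\newcommand{\NP}{\mathcal{N}_{\mathcal{P}}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf
A short convergence proof for the vector field guidance of a fixed wing UAV in constant wind
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the convergence theorem of de Marina, Kapitanyuk, Bronz, Hattenberger and Cao for a fixed wing vehicle that follows an implicit $C^2$ curve at constant airspeed in a slower constant wind. The path error is a weighted average of its own earlier value and of a signal controlled by the course error. This one fact keeps the vehicle in the neighborhood where the guidance law is regular, and it also yields exponential convergence. As in the original argument, the alignment gain must be large enough for the initial condition, and we give an explicit threshold. The compactness of the neighborhood used there is weakened to a positive lower bound on the gradient. The initial course must not be exactly opposite to the field. Examples show that none of these three conditions can be omitted.
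\end{abstract}

\section{INTRODUCTION}
A fixed wing unmanned aerial vehicle (UAV) flying at constant airspeed has to reach its prescribed path by steering alone, while the wind changes its speed over the ground. A well established strategy is to align the ground velocity with a vector field whose integral curves approach the path \cite{nelson}. De Marina, Kapitanyuk, Bronz, Hattenberger and Cao \cite{source} gave such a law for general implicit curves in wind, and their Theorem 3.4 asserts its convergence.

The existing analyses treat the field and the steering separately, and the work lies in joining the two. Firstly, the argument in \cite{source} uses one Lyapunov function for the field, another for the course, and LaSalle's principle. It does not compute the gain that keeps the UAV away from the zeros of the field, and it passes from asymptotic alignment to convergence of the position without an estimate. Secondly, Kapitanyuk, Proskurnikov and Cao \cite{kpc} study the same field rigorously, without wind and with a different feedback that is linear in the heading error. They use a Lyapunov function, three nondegeneracy assumptions and a lemma on divergent integrals of the gradient. They also treat trajectories that approach critical points, which our theorem does not. Thirdly, Yao and Cao \cite[Theorem 3]{yaocao} link alignment to convergence through local input-to-state stability, obtained from a general Lyapunov theorem in a sufficiently small neighborhood of the path. The heading then needs its own argument; see also \cite[Theorem 3]{ymc}.

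The proof in this paper needs no Lyapunov function, invariance principle or theorem on cascades. We integrate two scalar linear equations. The first one gives the course error in closed form. The second one expresses the path error at time $t$ as a weighted average over any interval $[t_0,t]$. One choice of $t_0$ confines the UAV, and another proves convergence. The result contains Theorem 3.4 of \cite{source} under the two conditions used in its proof, namely a compact neighborhood and a large enough gain, for every initial course but the one opposite to the field, for which it is false. An explicit gain and an exponential rate come with no extra work.

Note that the ingredients are classical: a half-angle substitution and variation of constants. Viewing the heading error as a vanishing input is the usual cascade approach \cite{panteley}, and the unforced part of our error equation has the form familiar from line-of-sight guidance \cite{fossen}. The idea of aligning the vehicle before it can reach the boundary is sketched in \cite{source}, and quantitative conditions of this kind for the linear feedback are due to \cite{kpc}, the closest earlier analysis. The opposite course is also excluded in \cite{ymc}. Our contribution is to derive confinement and convergence together from one averaging inequality.

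Section \ref{sec: prob} recalls the model and the guidance law. Section \ref{sec: ana} contains the whole proof, followed by examples on the role of its hypotheses. Section \ref{sec: gain} evaluates the gain condition, and Section \ref{sec: con} concludes.

\section{Problem definition}
\label{sec: prob}
We keep the setting of \cite{source}. The position $p\in\mathbb{R}^2$ and the yaw angle $\psi\in\mathbb{R}/2\pi\mathbb{Z}$ obey
\begin{equation}
\dot p = s\,m(\psi)+w, \qquad \dot\psi = u,
\label{eq: model}
\end{equation}
where $m(\psi)=[\cos\psi \ \ \sin\psi]^T$, the airspeed $s$ and the wind $w\in\mathbb{R}^2$ are constant, and $u$ is the control action.

\begin{assumption}
\label{as: wind}
The wind is slower than the UAV, i.e. $\|w\|<s$.
\end{assumption}

In particular, $0<s-\|w\|\le\|\dot p\|\le s+\|w\|$.

The desired path is $\mathcal{P}:=\{p:\varphi(p)=0\}$, with $\varphi\in C^2(\mathbb{R}^2)$. We write $e:=\varphi(p)$ for the \emph{path error}, $n:=\nabla\varphi(p)$, and $\mathcal{N}_c:=\{p:|\varphi(p)|\le c\}$. For some $c^*>0$ we require
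\begin{equation}
\nabla\varphi\neq0 \quad\text{on}\quad \NP:=\mathcal{N}_{c^*}.
\label{eq: reg}
\end{equation}

Let $\hat x:=x/\|x\|$. Given gains $k_e,k_d>0$, the guidance vector field and the control action of \cite{source} are
\begin{gather}
\dot p_d:=\tau-k_e\,e\,n,\qquad \tau:=En,\qquad
E:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\label{eq: gvf}\\
u=\frac{\|\dot p\|}{s\cos\beta}\left(\dot\chi_d+k_d\,\hat{\dot p}^TE\hat{\dot p}_d\right).
\label{eq: u}
\end{gather}
Here $\cos\beta:=\hat{\dot p}^Tm(\psi)$, and $\dot\chi_d$ is the rate of change along the flight of the polar angle $\chi_d$ of $\dot p_d$. The polar angle of $\dot p$ is the course $\chi$. The \emph{course error} $\eta:=\chi-\chi_d$ is taken continuous in time, with initial value $\eta_0\in(-\pi,\pi]$.

The goal is to show that a UAV starting in $\mathcal{N}_c$, with $0\le c<c^*$, approaches $\mathcal{P}$ and travels along it in the direction $\tau$.

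\section{Guidance law analysis}
\label{sec: ana}
We begin with the rate of a polar angle. Let $x=\|x\|m(\theta)$ be a nonvanishing $C^1$ function of time. From $m'=-Em$, $E^2=-I$ and $m^TEm=0$ we get
\begin{equation}
\dot\theta=x^TE\dot x/\|x\|^2.
\label{eq: angle}
\end{equation}
Taking $x=\dot p_d$, and denoting by $H$ the Hessian of $\varphi$, gives the feedforward term in (\ref{eq: u}) as a function of the state:\footnote{This agrees with the relation $\frac{\mathrm{d}}{\mathrm{d}t}\hat{\dot p}_d=-\dot\chi_dE\hat{\dot p}_d$ that defines $\dot\chi_d$ in \cite[eq. (12)]{source} and is used in the proof there. The expanded formulas (13)--(14) of the arXiv text have the opposite sign, owing to a slip in the last line of (13).}
\begin{equation*}
\dot\chi_d=\frac{\dot p_d^TE\ddot p_d}{\|\dot p_d\|^2},\qquad
\ddot p_d=(E-k_eeI)H\dot p-k_e(n^T\dot p)n.
\end{equation*}
We have $\|\dot p_d\|\ge\|n\|$ and $\|\dot p\|\cos\beta=s+w^Tm(\psi)>0$. Hence the closed loop is continuous wherever $n\ne0$, and it has solutions there. All statements below refer to any maximal solution in that region.

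\subsection{Converging to the guidance vector field}
\begin{lemma}
\label{lem: course}
The course error obeys $\dot\eta=-k_d\sin\eta$. If $|\eta_0|<\pi$, then
\begin{equation}
|\eta(t)|\le 2\,|\tan(\eta_0/2)|\exp(-k_dt).
\label{eq: eta}
\end{equation}
\end{lemma}
\begin{proof}
Since $\ddot p=-suEm(\psi)$, formula (\ref{eq: angle}) gives $\dot\chi=su\cos\beta/\|\dot p\|$. Inserting (\ref{eq: u}) yields $\dot\eta=k_d\,m(\chi)^TEm(\chi_d)=-k_d\sin\eta$. If $|\eta_0|<\pi$, then $\eta$ stays between the equilibria $\pm\pi$, and $z:=\tan(\eta/2)$ satisfies $\dot z=-k_dz$. Finally, $|\eta|\le2|z|$.
\end{proof}

\subsection{Converging to the desired path}
The key observation is that, for any course, the path error is the output of a first order lag.

\begin{lemma}
\label{lem: lag}
Let $r:=\sqrt{e^2+k_e^{-2}}$ and $a:=\|n\|\|\dot p\|/r>0$. There is a continuous signal $f$ such that
\begin{equation}
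\dot e=a\,(f-e),\qquad |f|\le r\,|\eta|.
\label{eq: lag}
\end{equation}
\end{lemma}
\begin{proof}
The vectors $\tau$ and $n$ are orthogonal and of equal length, so
\begin{equation}
r\,\hat{\dot p}_d=k_e^{-1}\hat\tau-e\,\hat n.
\label{eq: unit}
\end{equation}
Put $f:=r\,\hat n^T(\hat{\dot p}-\hat{\dot p}_d)=r\,\hat n^T\hat{\dot p}+e$. Then $a(f-e)=n^T\dot p=\dot e$. Moreover $\|\hat{\dot p}-\hat{\dot p}_d\|\le|\eta|$, because a chord is no longer than its arc.
\end{proof}

On $\NP$ we have $r\le R:=\sqrt{(c^*)^2+k_e^{-2}}$. We can now state the main result.

\begin{theorem}
\label{th: main}
Consider (\ref{eq: model}) with the control action (\ref{eq: u}), under Assumption \ref{as: wind} and with $\varphi\in C^2$ satisfying (\ref{eq: reg}). Let $p(0)\in\mathcal{N}_c$ with $0\le c<c^*$, and let $|\eta_0|<\pi$. Choose $\rho>0$ such that $|\varphi|<c^*$ on the closed disc of radius $\rho$ about $p(0)$, and suppose that
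\begin{equation}
k_d>\frac{s+\|w\|}{\rho}\,\ln\frac{2R\,|\tan(\eta_0/2)|}{c^*},
\label{eq: gain}
\end{equation}
where $\ln0=-\infty$. Then the following hold.

(i) The solution exists and stays in $\NP$ for all $t\ge0$, and $\eta\to0$ exponentially.

(ii) If $\mu:=\inf_{\NP}\|\nabla\varphi\|>0$, as is the case when $\NP$ is compact, then $e$, $\dist(p,\mathcal{P})$ and $\hat{\dot p}-\hat\tau$ tend to zero exponentially. Thus the UAV converges to travel over $\mathcal{P}$, with ground speed at least $s-\|w\|$.
\end{theorem}
\begin{proof}
Let $[0,t^*)$ be the largest interval on which the solution exists and $|e|<c^*$. On it, the two lemmas give
\begin{equation*}
|f(t)|\le F(t):=2R\,|\tan(\eta_0/2)|\exp(-k_dt).
\end{equation*}
For $0\le t_0\le t<t^*$ put $\lambda:=\exp(-\int_{t_0}^ta)\in(0,1]$. Variation of constants in (\ref{eq: lag}) reads
\begin{equation*}
e(t)=\lambda\,e(t_0)+\int_{t_0}^t a(\sigma)\exp\Big(-\int_\sigma^ta\Big)f(\sigma)\,\mathrm{d}\sigma .
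\end{equation*}
The weight multiplying $f$ is positive and has integral $1-\lambda$. Since $F$ is nonincreasing,
\begin{equation}
|e(t)|\le\lambda\,|e(t_0)|+(1-\lambda)\,F(t_0).
\label{eq: avg}
\end{equation}

(i) Let $T:=\rho/(s+\|w\|)$, so that (\ref{eq: gain}) says $F(T)<c^*$. Suppose that $t^*<\infty$. As the speed is bounded, $p(t)$ has a limit at $t^*$. At this limit $|\varphi|=c^*$, since otherwise the interval could be extended. Up to time $T$ the UAV cannot leave the disc, so $t^*>T$. But (\ref{eq: avg}) with $t_0=T$ gives $|e(t)|\le\max\{|e(T)|,F(T)\}<c^*$ on $[T,t^*)$, a contradiction. Hence $t^*=\infty$, and (\ref{eq: eta}) holds for all $t\ge0$.

(ii) Now $a\ge\alpha:=\mu(s-\|w\|)/R>0$, and (\ref{eq: avg}) with $t_0=t/2$ gives
\begin{equation}
|e(t)|\le c^*\exp(-\alpha t/2)+F(t/2).
\label{eq: rate}
\end{equation}
Along the unit speed curve of steepest descent of $|\varphi|$ from a point $p\in\NP$, the value $|\varphi|$ falls at rate at least $\mu$ until it vanishes. Therefore $\dist(p,\mathcal{P})\le|e|/\mu$. Finally, by (\ref{eq: unit}) the angle between $\dot p_d$ and $\tau$ is $\arctan(k_e|e|)$, so $\|\hat{\dot p}-\hat\tau\|\le|\eta|+k_e|e|$.
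\end{proof}

The next corollary spells out Theorem 3.4 of \cite{source}, both for large gains and in its local reading, and the global convergence mentioned in Remark 3.5 there for paths such as straight lines.

\begin{corollary}
\label{cor: source}
Under Assumption \ref{as: wind}, and with $\varphi\in C^2$ satisfying (\ref{eq: reg}), the UAV converges exponentially to travel over $\mathcal{P}$ in each of the following cases.

(a) $\NP$ is compact, $p(0)\in\mathcal{N}_c$ with $c<c^*$, $|\eta_0|\le\bar\eta<\pi$, and $k_d$ exceeds a threshold common to all these initial conditions.

(b) $\mu>0$, $p(0)\in\mathcal{N}_c$ with $c<c^*$, $|\eta_0|\le2\arctan\frac{c^*}{2R}$, and $k_d>0$ is arbitrary.

(c) $\inf_{\mathbb{R}^2}\|\nabla\varphi\|>0$, $|\eta_0|<\pi$, and $p(0)\in\mathbb{R}^2$ and $k_d>0$ are arbitrary.
\end{corollary}
\begin{proof}
In (a), $\mathcal{N}_c$ is a compact subset of the open set $\{|\varphi|<c^*\}$, so one $\rho$ serves every $p(0)$. In (b), the logarithm in (\ref{eq: gain}) is not positive. In (c) we are free to choose $c^*$. First take $\rho>0$ with $k_d\rho>(s+\|w\|)\ln(4|\tan(\eta_0/2)|)$, and then take $c^*\ge1/k_e$ larger than $|\varphi|$ on the disc. Since $R\le2c^*$, condition (\ref{eq: gain}) holds.
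\end{proof}

The statement printed in \cite{source} does not mention the initial course, the size of $k_d$ or compactness, although the last two appear in its proof. The following remarks show that convergence can fail when any one of our three corresponding conditions is omitted.

\begin{remark}
If $\eta_0=\pi$, then $\eta\equiv\pi$ by Lemma \ref{lem: course}. Hence $\hat{\dot p}=-\hat{\dot p}_d$, $f=2e$ and $\dot e=ae$. A nonzero error therefore grows, whatever the gains are.
\end{remark}

\begin{remark}
No fixed gain serves all $|\eta_0|<\pi$. Take $\varphi=\|p\|^2-1$, $c^*<1$ and $e(0)<0$. By (\ref{eq: unit}) and $\|\hat{\dot p}+\hat{\dot p}_d\|\le\pi-|\eta|$,
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\|p\|=\|\dot p\|\,\hat n^T\hat{\dot p}\le\|\dot p\|\left(e/r+\pi-|\eta|\right).
\end{equation*}
Here $e/r$ is an increasing function of $\|p\|$, with initial value $-\gamma<0$. So $\|p\|$ falls at rate at least $(s-\|w\|)\gamma/2$ while $\pi-|\eta|\le\gamma/2$. For fixed $k_d$ this lasts arbitrarily long if $|\eta_0|$ is close enough to $\pi$. The UAV then reaches the center, where (\ref{eq: u}) is undefined.
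\end{remark}

\begin{remark}
Condition (\ref{eq: reg}) alone does not give the conclusion of (ii). Let $p=[x\ \ y]^T$ and $\eta_0=0$, so that the UAV follows the field exactly. For $\varphi=y\exp(-x)$ the gradient never vanishes, and $\dot p_d$ is a positive multiple of
\begin{equation*}
\begin{bmatrix}1+k_ey^2\exp(-x) & \ y\,(1-k_e\exp(-x))\end{bmatrix}^T.
\end{equation*}
If $x(0)>\ln k_e$ and $y(0)>0$, then both coordinates increase, and the UAV recedes from $\mathcal{P}=\{y=0\}$ however close it starts. See \cite{refining} for related phenomena. Even $e\to0$ may fail. The function $\varphi=1+(y-1)\exp(-y)$ satisfies (\ref{eq: reg}) with $c^*=1.1$. From $y(0)=5$, where $e<1.03$, the coordinate $y$ increases and $e$ stays above $1$.
\end{remark}

\section{Gain tuning}
\label{sec: gain}
Suppose that $\|\nabla\varphi\|\le M$ on $\NP$. A segment from $\mathcal{N}_c$ to $\{|\varphi|=c^*\}$ then has length at least $(c^*-c)/M$, so every smaller $\rho$ is admissible. Consequently Theorem \ref{th: main} applies to all $p(0)\in\mathcal{N}_c$ and $|\eta_0|\le\bar\eta<\pi$ as soon as
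\begin{equation}
k_d>\frac{M(s+\|w\|)}{c^*-c}\,\ln\frac{2R\tan(\bar\eta/2)}{c^*}.
\label{eq: tune}
\end{equation}

As an illustration, take the ellipse flown in \cite{source}, with semi-axes of $50$ and $75$ meters, $s=11$ m/s, $\|w\|=5$ m/s and $k_e=0.4$. In its principal axes $\varphi=(x/50)^2+(y/75)^2-1$. The center has $\varphi=-1$, so (\ref{eq: reg}) requires $c^*<1$. With $c^*=0.9$ and $c=0.1$ we may take $M=\sqrt{1.9}/25$, and $R=\sqrt{7.06}$. The right hand side of (\ref{eq: tune}) is then below $0.99$ for $\bar\eta=\pi/4$, and below $1.96$ for $\bar\eta=\pi/2$. Thus the value $k_d=1$ used in those flights guarantees convergence from $|e(0)|\le0.1$ with course errors of up to $45$ degrees. This guarantee concerns the model (\ref{eq: model}), which includes neither gusts nor a limit on the bank angle.

\section{Conclusions}
\label{sec: con}
Under the guidance law of \cite{source}, the tangent of half the course error decays exponentially, and the path error is the output of a first order lag. The resulting inequality (\ref{eq: avg}), applied with $t_0=T$ and with $t_0=t/2$, proves confinement and exponential convergence. The conclusion holds for a constant wind slower than the UAV, a gradient bounded away from zero on $\NP$, an initial course not opposite to the field, and a gain satisfying (\ref{eq: gain}).

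\begin{thebibliography}{9}

\bibitem{nelson}
D. R. Nelson, D. B. Barber, T. W. McLain, and R. W. Beard, ``Vector field path following for miniature air vehicles,'' \emph{IEEE Transactions on Robotics}, vol. 23, no. 3, pp. 519--529, 2007.

\bibitem{source}
H. G. de Marina, Y. A. Kapitanyuk, M. Bronz, G. Hattenberger, and M. Cao, ``Guidance algorithm for smooth trajectory tracking of a fixed wing UAV flying in wind flows,'' arXiv:1610.02797, 2016.

\bibitem{kpc}
Y. A. Kapitanyuk, A. V. Proskurnikov, and M. Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Transactions on Control Systems Technology}, vol. 26, no. 4, pp. 1372--1385, 2018.

\bibitem{yaocao}
W. Yao and M. Cao, ``Path following control in 3D using a vector field,'' arXiv:1911.02304, 2019.

\bibitem{ymc}
W. Yao, H. G. de Marina, and M. Cao, ``Vector field guided path following control: Singularity elimination and global convergence,'' arXiv:2003.10012, 2020.

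\bibitem{panteley}
E. Panteley and A. Lor\'ia, ``On global uniform asymptotic stability of nonlinear time-varying systems in cascade,'' \emph{Systems \& Control Letters}, vol. 33, no. 2, pp. 131--138, 1998.

\bibitem{fossen}
T. I. Fossen and K. Y. Pettersen, ``On uniform semiglobal exponential stability (USGES) of proportional line-of-sight guidance laws,'' \emph{Automatica}, vol. 50, no. 11, pp. 2912--2917, 2014.

\bibitem{refining}
W. Yao, B. Lin, B. D. O. Anderson, and M. Cao, ``Refining dichotomy convergence in vector-field guided path-following control,'' in \emph{European Control Conference}, 2021.

\end{thebibliography}

\end{document}
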